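# Nonparametric Cointegrating Regression with Semi-Long Memory and Discrete Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theory for kernel methods in cointegrating regression assumes that the shocks driving the regressor have a smooth distribution. This article asks whether that assumption is needed for the tempered regressors of Mosaferi and Kaiser (2021). The answer is given by two sharp thresholds for the tempering parameter $\lambda$. The local time limit and the consistency of the kernel estimator hold throughout the model, for all shocks with finite variance, if and only if $\lambda=o(\log\log\log N/\log\log N)$. Asymptotic normality and the null limit of the specification test hold in the same generality if and only if $\lambda=o(1/\log N)$. Between the thresholds, lattice shocks create an endogeneity bias of order $e^{-(\kappa+o(1))/\lambda}$, with $\kappa$ explicit. The estimator is then consistent, but the coverage of its confidence intervals tends to zero.

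## 1 Introduction

Consider the nonlinear cointegrating regression
$$y_k=f(x_k)+u_k,\qquad k=1,\dots,N,\tag{1}$$
in which $x_k$ is nonstationary and $u_k$ may be serially dependent and correlated with $x_k$. Wang and Phillips (2009, 2016) showed that kernel estimation of $f$ needs no correction for endogeneity when the increments of $x_k$ have short or long memory. Mosaferi and Kaiser (2021) developed the corresponding theory for semi-long memory, where the long memory coefficients are damped by $e^{-\lambda j}$. They allow any sequence with $\lambda\to0$ and $N\lambda\to\infty$.

These results require smooth shocks. Mosaferi and Kaiser (2021) and Mosaferi, Kaiser and Nordman (2024) assume that the characteristic function $\varphi$ of the shocks satisfies $\int(1+|t|)|\varphi(t)|dt<\infty$. This rules out shocks measured in ticks, and any shock that equals zero with positive probability. For a random walk some restriction is unavoidable, because a walk on the integers never comes near $x=1/2$.

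The weakest conditions that we know of concern only the regressor. Jeganathan (2004) proves convergence to local time under Cramér's condition, $\limsup_{|t|\to\infty}|\varphi(t)|<1$. His Remark 2 describes extensions without it, but they exclude long memory. The local limit theorem of Fortune, Peligrad and Sang (2021) also assumes Cramér's condition under long memory.

A tempered filter mixes about $1/\lambda$ shocks with unequal weights, so it may supply smoothness that the shocks lack. It also forgets them at a geometric rate, which limits that supply. We ask how much tempering the theory can bear when nothing is assumed about the shocks beyond a finite variance.

### 1.1 Our contributions

First, we remove the smoothness assumption from the local time limit, from consistency and asymptotic normality under endogeneity, and from the null limit of the test statistic. Second, we give the exact condition on $\lambda$ under which consistency holds throughout the model. When it fails, $\hat f(0)$ can converge along a subsequence to $f(0)+u_0$. Third, we give a second, stricter condition for inference, including its sharp constant for a class of lattice shocks.

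The main tool is a bound on the integral of the regressor's characteristic function over a polynomially large range of frequencies (Lemma A.4). Pointwise bounds cannot deliver it when $\lambda\log N\to\infty$. We prove it by comparing each octave of frequencies with all the lower ones.

Several devices are borrowed:

- The Fourier treatment of concentration follows Esseen (1968) and Halász (1977). Lemma A.1 is Wiener's positivity argument (see Shapiro, 1975).
- Smoothing one scale at a time is familiar from work on Bernoulli convolutions, such as Varjú (2019).
- The martingale steps follow Gordin (1969) and McLeish (1974).
- The counterexample to consistency combines resonances like those of Erdős (1939), a statistic used for Riesz products (Peyrière, 1975), and a covering argument of Devroye and Wagner (1980).

### 1.2 Organization of the paper

Section 2 describes the model and Section 3 gives the local time limit. Sections 4 and 5 treat estimation and testing, and Section 6 discusses what remains open. All proofs are in the Appendix.

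Positive constants $c,C$ may change from line to line. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, $\mathrm i=\sqrt{-1}$, and $\hat F(t)=\int e^{-\mathrm ity}F(y)dy$. The relation $\asymp$ means that a ratio stays between positive constants.

## 2 The regressor process

Let $\eta_k=(\zeta_k,\epsilon_k)'$, let $\varphi(t)=\mathbb Ee^{\mathrm it\zeta_0}$, and put
$$x_k=\sum_{s=1}^k\sum_{j\ge0}\phi_j\zeta_{s-j},\qquad \phi_j=e^{-\lambda j}b(j),\qquad u_k=\sum_{j\ge0}\psi_j\eta_{k-j}.$$
The increments of $x_k$ form a tempered linear process (Sabzikar and Surgailis, 2018). With bandwidth $h=h_N$, the effective sample size at a point is
$$\nu=\sqrt N\lambda^dh.$$

**Assumption 2.1.** The $\eta_k$ are i.i.d. with mean zero, $\mathbb E\|\eta_0\|^2<\infty$ and $\mathbb E\zeta_0^2=1$. Also $\sum_jj^{1/4}\|\psi_j\|<\infty$, and $b(j)\sim j^{d-1}/\Gamma(d)$ for some $d>0$.

**Assumption 2.2.** $\lambda=\lambda_N\to0$ and $N\lambda\to\infty$. For some $c_0>0$ and all large $N$, $h\le N^{-c_0}$ and $\nu\ge N^{c_0}$.

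Let $a_j=\sum_{i\le j}\phi_i$, $r_j=a_\infty-a_j$ and $S_k=\zeta_1+\dots+\zeta_k$. The Beveridge–Nelson decomposition (Phillips and Solo, 1992) reads
$$x_k=a_\infty S_k+V_0-V_k,\qquad V_k=\sum_{j\ge0}r_j\zeta_{k-j}.\tag{2}$$
With lattice shocks, only the transitory term $V_k$ can fill the gaps of the lattice. If $d=1$, $b\equiv1$ and $\zeta_k=\pm1$, its law is a rescaled Bernoulli convolution with ratio $e^{-\lambda}$. The regularity of these laws for ratios near one is a classical problem; see Mosquera and Shmerkin (2018). Our proofs do not need $V_k$ to have a density.

## 3 Initial results

**Assumption 3.1.** $K\ge0$ is Lipschitz and supported in $[-1,1]$, with $K(0)>0$, $\int K=1$ and $|\hat K(t)|\le C/(1+t^2)$.

The Epanechnikov kernel qualifies. Assumptions 2.1, 2.2 and 3.1 are in force throughout. Put
$$K_k(x)=K\Big(\frac{x_k-x}h\Big),\qquad L_N(x)=\frac1\nu\sum_{k=1}^NK_k(x).$$
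Let $L=L_B(1,0)$ be the local time at zero of a standard Brownian motion $B$ on $[0,1]$. The first condition on the tempering is
$$\frac{\lambda\log\log N}{\log(1/\lambda)}\to0,\qquad\text{equivalently}\qquad\lambda=o\Big(\frac{\log\log\log N}{\log\log N}\Big).\tag{C}$$

**Theorem 3.1.** Under (C), $L_N(x)\to_DL$ for every $x$.

## 4 Nonparametric regression function estimation

The Nadaraya–Watson estimator is $\hat f(x)=\sum_ky_kK_k(x)/\sum_kK_k(x)$. We assume that $f$ is continuous at the point considered. By the *three-point law* with parameter $p_0\in(0,1/4]$ we mean
$$\mathbb P(\zeta_0=0)=1-p_0,\qquad\mathbb P(\zeta_0=p_0^{-1/2})=\mathbb P(\zeta_0=-p_0^{-1/2})=p_0/2.$$

**Theorem 4.1.**

(i) Under (C), $\hat f(x)\to_Pf(x)$ and
$$\frac{\sum_k\{y_k-\hat f(x)\}^2K_k(x)}{\sum_kK_k(x)}\to_P\mathbb Eu_0^2.$$

(ii) Let $d$, $\lambda_N$ and $h_N$ be given, and suppose that (C) fails. There are a three-point law and positive coefficients $b(j)\sim j^{d-1}/\Gamma(d)$, neither depending on $N$, with the following property. If $u_k=\zeta_k$, then along a subsequence
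$$L_N(0)\to_P\infty\qquad\text{and}\qquad\hat f(0)\to_Pf(0)+u_0.$$

Inference requires more. Let $G(s)=\int_0^sv^{d-1}e^{-v}dv/\Gamma(d)$ and define
$$\kappa(t)=-\int_0^\infty\log|\varphi(tG(s))|\,ds,\qquad\kappa=\inf_{t\ne0}\kappa(t).\tag{3}$$
Lemma A.5 shows that $\kappa>0$. Since $\kappa(t)=\infty$ unless $|\varphi(t)|=1$, nonlattice shocks have $\kappa=\infty$. The second condition is
$$\limsup_{N\to\infty}\lambda\log\nu<2\kappa.\tag{I}$$
It implies $\lambda\log N=O(1)$, and hence (C). Its sharpness is shown in the following setting.

**Assumption 4.1.**

(a) $\zeta_k=\mathfrak sz_k$, where $\mathfrak s>0$ and $z_k$ is a bounded integer variable. Moreover $\mathbb P(z_0=0)>1/2$, and the possible values of $z_0$ have greatest common divisor one.

(b) $u_k=\epsilon_k$, $\mathbb E\epsilon_0\zeta_0\ne0$ and $b(0)\ne0$.

Under (a), $|\varphi|$ is bounded away from zero and $\kappa<\infty$.

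**Theorem 4.2.** Suppose that $|f(y)-f(x)|\le C|y-x|^\gamma$ near $x$ for some $\gamma\in(0,1]$, and that $\nu h^{2\gamma}\to0$. Put $\sigma_0^2=\mathbb Eu_0^2\int K^2$.

(i) Under (I), with $\mathcal N$ standard normal and independent of $L$,
$$\sqrt\nu\{\hat f(x)-f(x)\}\to_D\sigma_0\mathcal NL^{-1/2},\qquad\Big\{\sum_kK_k(x)\Big\}^{1/2}\{\hat f(x)-f(x)\}\to_D\sigma_0\mathcal N.$$

(ii) If (C) and Assumption 4.1 hold and $\liminf\lambda\log\nu>2\kappa$, then
$$\lambda\log|\hat f(x)-f(x)|\to_P-\kappa.$$
Both statistics in (i) then diverge in absolute value, and the coverage of the usual interval tends to zero.

**Remark 4.1.** By (2), the position of $x_k-V_0$ modulo $\mathfrak sa_\infty$ carries a little information about the latest shock. Conditioning on $x_k\approx x$ therefore shifts the mean of $u_k$. The shift is essentially the same at every visit, so averaging does not remove it. Condition (I) makes it smaller than the standard error $\nu^{-1/2}$. Part (ii) covers the ARTFIMA$(0,d,\lambda,0)$ coefficients for every $d>0$.

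**Remark 4.2.** For the three-point law, $\kappa\le Cp_0$. When $d=1$,
$$\kappa=-\int_0^{2\pi}\log\{1-p_0(1-\cos v)\}\frac{dv}v,$$
which is about $2.44p_0$ for small $p_0$. With $h=N^{-1/3}$, the threshold is $\lambda\sim12\kappa/\log N$. Since $\kappa$ is always positive but can be arbitrarily small, and our proofs apply along subsequences, the limits in (i) hold for all shock laws if and only if $\lambda\log N\to0$.

## 5 Specification test for the regression function

For $H_0:f=g(\cdot,\theta_0)$, the statistic of Wang and Phillips (2016) and Mosaferi and Kaiser (2021) is
$$T_N=\int\Big[\sum_kK_k(x)\{y_k-g(x_k,\hat\theta_N)\}\Big]^2\pi(x)dx.$$

**Assumption 5.1.** The weight $\pi\ge0$ has compact support and $0<\int\pi<\infty$. For a locally bounded $g_1$, $|g(x,\theta)-g(x,\theta_0)|\le g_1(x)\|\theta-\theta_0\|$. Finally, $\|\hat\theta_N-\theta_0\|=o_P(\nu^{-1/2})$.

**Theorem 5.1.** Let $H_0$ and Assumption 5.1 hold.

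(i) Under (I), $T_N/\nu\to_D\sigma_0^2L\int\pi$.

(ii) If (C) and Assumption 4.1 hold and $\liminf\lambda\log\nu>2\kappa$, then $T_N/\nu\to_P\infty$.

In case (ii), a test calibrated by the limit in (i) rejects a true null hypothesis with probability tending to one.

## 6 Discussion and future work

When $\lambda$ is a negative power of $N$, as in the simulations of Mosaferi and Kaiser (2021), both (C) and (I) hold. Under Assumption 2.2, their smoothness condition can then be dropped. It cannot be dropped over their whole range of $\lambda$. Our counterexamples violate that condition, so they do not contradict their theorems.

The results have three limitations. Our kernel and bandwidth conditions are somewhat stronger than theirs. We do not treat the boundary case $\lambda\log\nu\to2\kappa$. Finally, Theorem 4.1(ii) concerns the point $x=0$ and coefficients that are generic in the sense of Baire category. It does not decide whether (C) can be relaxed for the exact ARTFIMA coefficients. For $d=1$, that is a question about the fine structure of Bernoulli convolutions.

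## Appendix A: Technical Details and Proofs

### A.1 Preliminaries and Lemmas

Throughout, $N$ is large and $1\le n\le N$. Constants do not depend on $N$ or on time indices. Let $\mathcal F_k=\sigma(\eta_i:i\le k)$.

• Put $\rho_j=\lambda^dr_j$. Comparing sums with integrals gives
$$\lambda^da_\infty\to1,\qquad\lambda^da_{\lfloor s/\lambda\rfloor}\to G(s),\qquad|\rho_j|\le Ce^{-\lambda j/2}.$$
On the blocks $\mathcal I_p=\{j:p\le\lambda j<p+1\}$, uniformly in $p\ge1$,
$$\rho_j\asymp\mu_p:=p^{d-1}e^{-p},\qquad\rho_j-\rho_{j+1}\asymp\lambda\mu_p.$$
Since $\mu_1=1/e$, $\mu_{p+1}\ge\mu_p/(2e)$ and $\mu_p\to0$,
$$\#\{p:1\le|t|\mu_p\le R\}\ge\lfloor\log R/\log(2e)\rfloor\qquad(1\le R\le|t|/e).\tag{A.1}$$

• Put
$$s_n=(n\wedge\lambda^{-1})^d,\qquad d_n=\sqrt n\,s_n,\qquad\tau_n=h/s_n,\qquad\alpha_j=a_j/s_n.$$
The normalization of $\alpha_j$ is the same for all $n\ge1/\lambda$. We have $|\alpha_j|\le C$ for $j<n$, and $\alpha_j\ge c$ for $n/2\le j<n$ when $n$ is large. Let $Q_n=h/d_n+n^{-5/4}$, which decreases in $n\ge1$, and let $Q_0=1$. Summing separately over $n\le1/\lambda$ and $n>1/\lambda$, and using $h\log N\to0$, gives
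$$\sum_{n\le m}Q_n\le C(1+\nu\sqrt{m/N})\qquad(1/\lambda\le m\le N).\tag{A.2}$$

• Put $\omega(t)=1-|\varphi(t)|^2=\frac12\mathbb E|e^{\mathrm it(\zeta_0-\zeta_1)}-1|^2$. Then $\sqrt\omega$ is even and subadditive, $\omega(t)\le1\wedge t^2$, and $|\varphi|\le e^{-\omega/2}$. For some $\delta>0$, $\omega(t)\ge t^2/2$ on $[-\delta,\delta]$. For real phases $\vartheta=(\vartheta_j)$, define
$$\Omega_n(t;\vartheta)=\sum_{j<n}\omega(\alpha_jt+\vartheta_j),\qquad\Omega_n(t)=\Omega_n(t;0),\qquad\Xi(t)=\sum_{j\ge0}\omega(\rho_jt).$$

**Lemma A.1.** Let $P_\vartheta(t)=\exp\{-\sum_j\theta_j\omega(w_jt+\vartheta_j)\}$, with $w_j$ real and $\theta_j\ge0$. For every interval $I$ and every $T>0$,
$$\int_IP_\vartheta\le2(1+|I|/T)\int_{-T}^TP_0.$$

*Proof.* It suffices to treat finite sums. Each $e^{-\theta_j\omega}$ is a compound Poisson characteristic function. Hence $P_\vartheta(t)=\mathbb Ee^{\mathrm itX+\mathrm iX_\vartheta}$, with $X$ independent of the choice of $\vartheta$. The function $\Delta(t)=(1-|t|/T)_+$ has a nonnegative Fourier transform, so
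$$\int\Delta(t-t_0)P_\vartheta(t)dt\le\int\Delta(t)P_0(t)dt$$
for every $t_0$. Now use $P_\vartheta\ge0$ and $\Delta\ge1/2$ on $[-T/2,T/2]$, and cover $I$ by intervals of length $T$. ∎

**Lemma A.2.** Fix $A\ge1$. Let $t_1,\dots,t_M$, $M\ge2$, be monotone with all gaps in $[g,Ag]$, where $Ag\le\delta$ and $Mg\ge1/A$. Then $\sum_i\omega(t_i)\ge cM$, where $c$ depends only on $A$ and $\delta$.

*Proof.* Take $q=\lfloor M/2\rfloor\wedge\lfloor\delta/(Ag)\rfloor$. Then $c\le|t_{i+q}-t_i|\le\delta$. Sum the inequality $2\omega(t_i)+2\omega(t_{i+q})\ge\omega(t_{i+q}-t_i)\ge c^2/2$ over $i\le M-q$. ∎

**Lemma A.3.** There are $\delta_1,c,n_0>0$ such that the following hold for $n\ge n_0$.

(i) If $|t|\le\delta_1$, then $\Omega_n(t)\ge\sum_{n/2\le j<n}\omega(\alpha_jt)\ge cnt^2$.

(ii) If $1\le|t|\mu_p\le\lambda^{-1/2}$, then $\sum_{j\in\mathcal I_p}\omega(\rho_jt)\ge c/\lambda$.

(iii) If $n>\lambda^{-5/4}$ and $|t|\le n^{3/4}$, then
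$$3\Omega_n(t)+1\ge\Xi(t)\ge c\lambda^{-1}\{\log(|t|\wedge\lambda^{-1/2})-3\}.$$

(iv) If $\delta_1\le|t|\le n^{3/4}$, then $\Omega_n(t)\ge c(n\wedge\lambda^{-1})$.

*Proof.* For (i), choose $\delta_1$ so that $\delta_1|\alpha_j|\le\delta$ for all $j<n$. Part (ii) is Lemma A.2.

For (iii), put $n'=\lfloor n/2\rfloor$. For $j<n'$ we have $\rho_j=\alpha_{j+n'}-\alpha_j+\rho_{j+n'}$. Subadditivity gives
$$\Xi(t)\le3\Omega_n(t)+4t^2\sum_{j\ge n'}\rho_j^2.$$
The last term is at most $Cn^{5/2}e^{-n^{1/5}/3}\le1$. The lower bound for $\Xi$ follows from (ii) and (A.1).

For (iv), let $\ell=n\wedge\lfloor1/\lambda\rfloor$. The numbers $\alpha_jt$, $\ell/2\le j<\ell$, are monotone with gaps of order $|t|/\ell$. Lemma A.2 proves the claim for $\delta_1\le|t|\le c_1\ell$, with some $c_1>0$. If $n\le\lambda^{-5/4}$, then $\ell\ge n^{4/5}/2$, so this is the whole range. Otherwise (iii) covers the remaining frequencies. ∎

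**Lemma A.4.** Assume (C), fix $\theta>0$, and put $\mathsf k_n(t)=\tau_n/(1+\tau_n^2t^2)$. Uniformly in $\vartheta$ and in $0<T\le n^{3/4}$,
$$\int_{|t|\le n^{3/4}}e^{-\theta\Omega_n(t;\vartheta)}dt\le\frac C{\sqrt n},\qquad\int_{|t|>T}\mathsf k_n(t)e^{-\theta\Omega_n(t;\vartheta)}dt\le\frac C{T\sqrt n}.\tag{A.3}$$
In particular, $\int\mathsf k_n(t)e^{-\theta\Omega_n(t;\vartheta)}dt\le CQ_n$.

*Proof.* It suffices to prove the first bound with $\vartheta=0$. Lemma A.1 then extends it to all phases and to every interval of length at most $n^{3/4}$. The second bound follows because $\sum_{i\ge1}\mathsf k_n(iT)\le C/T$.

For $n<n_0$ there is nothing to prove. For $n_0\le n\le\lambda^{-5/4}$, use Lemma A.3(i) and (iv). For larger $n$, set
$$P=\exp\Big(-\frac\theta2\Omega_n-\frac\theta6\Xi\Big),\qquad I(T)=\int_{-T}^TP.$$
By Lemma A.3(iii), we need only show $I(n^{3/4})\le Cn^{-1/2}$. Lemmas A.3(i), A.3(iv) and A.1 give the initial estimate
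$$I(\lambda^{-1/2})\le Cn^{-1/2}+e^{-c/\lambda}\int_{|t|\le\lambda^{-1/2}}e^{-\theta\Omega_n/4}\le Cn^{-1/2}(1+\lambda^{-1/2}e^{-c/\lambda}).$$

Now let $T\ge\lambda^{-1/2}$. By (A.1), we can choose $\lfloor\log(1/\lambda)/8\rfloor$ blocks with $1\le T\mu_p\le\lambda^{-1/4}$. Write $P=P_1P_2$, where $P_1$ collects the terms of $\Xi$ from these blocks.

By Lemma A.3(ii), $P_1\le\lambda^{c/\lambda}$ on $T\le|t|\le2T$. On $|t|\le\lambda T$, the bound $\omega(t)\le t^2$ gives $-\log P_1\le C\lambda^{1/2}\log(1/\lambda)$, so $P_1\ge1/2$ there. Applying Lemma A.1 to $P_2$,
$$I(2T)-I(T)\le\lambda^{c/\lambda}\int_{-2T}^{2T}P_2\le10\lambda^{c/\lambda-1}\int_{-\lambda T}^{\lambda T}P_2\le20\lambda^{c/\lambda-1}I(T).$$
At most $2\log N$ doublings reach $n^{3/4}$. Together they multiply $I$ by at most $\exp(40\lambda^{c/\lambda-1}\log N)$, which tends to one by (C). ∎

**Lemma A.5.** We have $\kappa>0$. Fix $0<\kappa'<\kappa$ and an integer $q$, and put $\chi=e^{-\kappa'/\lambda}$. There is $\theta\in(0,1/4]$ such that, for every set $E$ of at most $q$ indices,
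$$\Pi(t):=\prod_{j<n,\ j\notin E}|\varphi(\alpha_jt)|\le C(n^{-1/2}+\chi)e^{-\theta\Omega_n(t)}\qquad(\delta_1\le|t|\le n^{3/4}).$$

*Proof.* If $t\ne0$ and $\kappa(t)<\infty$, then $|\varphi(t)|=1$. Hence $|t|>\delta$ and $|\varphi(tG)|=|\varphi(t\bar G)|$, where $\bar G=1-G$. The ratio $G'/\bar G$ is bounded where $\bar G\le1/2$. So $|t|\bar G\in[\delta/4,\delta/2]$ on an interval whose length is bounded below uniformly in $t$. This proves $\kappa>0$.

Always $\Pi\le Ce^{-\Omega_n/2}$. With Lemma A.3(iv), this settles the case $n\le\lambda^{-5/4}$. For larger $n$, we claim that
$$\liminf_N\ \inf_{n,t,E}\{-\lambda\log\Pi(t)\}\ge\kappa.$$
Take any sequence $(n_N,t_N,E_N)$, and pass to a subsequence on which $t_N$ converges in $[-\infty,\infty]$. If $|t_N|\to\infty$, Lemma A.3(iii) applies. If $t_N\to t\ne0$, then for every $A$,
$$-\lambda\log\Pi(t_N)\ge\int_0^{\lambda n_N}\min\{A,-\log|\varphi(\alpha_{\lfloor s/\lambda\rfloor}t_N)|\}ds-qA\lambda.$$
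Fatou's lemma, followed by $A\to\infty$, gives the lower limit $\kappa(t)\geq\kappa$. This proves the claim. Finally, write $\Pi=\Pi^{1-2\theta}\Pi^{2\theta}$ with $(1-2\theta)\kappa>\kappa'$. ∎

From now on, put
$$\beta_n=\frac h{d_n}(n^{-1/2}+\chi)+n^{-5/4}\le2Q_n.$$
This sequence is decreasing, and so is $\sqrt n\beta_n$ for $n\ge1/\lambda$. For $n\le k$, (2) gives
$$x_k=\sum_{j<n}a_j\zeta_{k-j}+x^*_{k,n},\qquad x^*_{k,n}=a_\infty S_{k-n}+V_0-\sum_{j\ge n}r_j\zeta_{k-j},$$
where $x^*_{k,n}$ is $\mathcal F_{k-n}$-measurable.

Given an adapted sequence $\xi_k$ and an integer $m$, write
$$\bar\xi_k=\mathbb E(\xi_k\mid\mathcal F_{k-m})1\{k>m\},\qquad\xi_k'=\xi_k-\bar\xi_k.$$
Then $\mathbb E(\xi'_{k+n}\mid\mathcal F_k)=0$ for $k\ge0$ and $n>m$.

**Lemma A.6.** Assume (C). Let $F$ be continuous and integrable with $|\hat F(t)|\le C/(1+t^2)$, as $K$ and $K^2$ are. Put $F_k=F((x_k-x)/h)$, and let $n\le k\le N$. The bounds (i)–(iii) are uniform in $x$.

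(i) If $\mathcal G$ is generated by at most $q$ of the $\eta_i$, then $|\mathbb E(F_k\mid\mathcal F_{k-n}\vee\mathcal G)|\le C_qQ_n$.

(ii) Let $\xi_k=\Lambda(\eta_{k-j})F_k$, where $\mathbb E\Lambda(\eta_0)=0$ and $\|\Lambda(\eta_0)\|_2\le1$. If $0\le j<n$, then $|\mathbb E(\xi_k\mid\mathcal F_{k-n})|\le C\beta_n$.

(iii) For the same $\xi_k$, if $m>j$ and $m\ge1/\lambda$, then $\|\sum_{k\le N}\bar\xi_k\|_2\le C\sqrt{Nm}\,\beta_m$.

(iv) Let $v_k$ be a fixed bounded function of $\eta_k,\dots,\eta_{k-q+1}$, let $n\asymp N$, and let $\mathfrak n$ be the standard normal density. With a uniform remainder,
$$\mathbb E(v_kF_k\mid\mathcal F_{k-n})=\frac h{d_n}\Big\{\mathfrak n(x^*_{k,n}/d_n)\,\mathbb Ev_0\int F+o(1)\Big\}.$$

*Proof.* Fourier inversion gives
$$F_k=\frac{\tau_n}{2\pi}\int\hat F(\tau_nt)\exp\Big\{\mathrm it\sum_{j<n}\alpha_j\zeta_{k-j}+\mathrm it\frac{x^*_{k,n}-x}{s_n}\Big\}dt.\tag{A.4}$$
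Part (i) follows from Lemma A.4.

For (ii), the conditional mean is at most $C\int\mathsf k_n|\Psi_n|$ in absolute value, where
$$\Psi_n(t)=\mathbb E[\Lambda(\eta_0)e^{\mathrm it\alpha_j\zeta_0}]\prod_{i<n,\ i\ne j}\varphi(\alpha_it).$$
The first factor has modulus at most $1\wedge C|t|$. Lemmas A.3(i) and A.5 therefore give
$$|\Psi_n(t)|\le C\big(n^{-1/2}+\chi+1\{|t|>n^{3/4}\}\big)e^{-\theta\Omega_n(t)}.\tag{A.5}$$
By (A.3), $\int\mathsf k_n|\Psi_n|\le C\beta_n$.

For (iii), let $m<k\le l\le N$ and $n=m+l-k$. We have $\mathbb E\bar\xi_k\bar\xi_l=\mathbb E[\bar\xi_k\mathbb E(\xi_l\mid\mathcal F_{k-m})]$. Use (A.4) for both factors and integrate out $\zeta_1,\dots,\zeta_{k-m}$. This gives
$$|\mathbb E\bar\xi_k\bar\xi_l|\le C\iint\mathsf k_N(t)\mathsf k_N(t')|\Psi_m(t)||\Psi_n(t')|\prod_{m\le i<k}|\varphi(\alpha_it+\alpha_{i+l-k}t')|\,dt\,dt'.$$
For the integral in $t$, use (A.5), and then (A.3) with index $k$ and $T=m^{3/4}$. The phases are $\vartheta_i=\alpha_{i+l-k}t'1\{i\ge m\}$. The result is at most $C\sqrt{m/k}\,\beta_m$, uniformly in $t'$. The integral in $t'$ is at most $C\beta_n\le C\sqrt{m/n}\,\beta_m$. Summing over $k$ and $n$ gives $CNm\beta_m^2$.

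For (iv), Lemmas A.4 and A.5 show that the frequencies $|t|>\delta_1$ contribute $O(\beta_n)=o(h/d_n)$. On the remaining range, substitute $t=s/\sqrt n$. The $\alpha_j$ are bounded and $n^{-1}\sum_{j<n}\alpha_j^2\to1$, so
$$\mathbb E\Big[v_k\exp\Big(\mathrm isn^{-1/2}\sum_{j<n}\alpha_j\zeta_{k-j}\Big)\Big]\to\mathbb Ev_0\,e^{-s^2/2}.$$
Lemma A.3(i) supplies the majorant $Ce^{-cs^2}$. Dominated convergence and $x/d_n\to0$ finish the proof. ∎

### A.2 Proofs of Theorems

**Proof of Theorem 3.1.** Let $B_N(s)=S_{\lfloor Ns\rfloor}/\sqrt N$. For $v_k$ and $F$ as in Lemma A.6(iv), with $F\ge0$, we show that
$$\Big(B_N,\ \frac1\nu\sum_kv_kF_k\Big)\to_D\Big(B,\ L\,\mathbb Ev_0\int F\Big).\tag{A.6}$$
The second limit is a function of $B$, so finitely many such statements hold jointly.

Take $\xi_k=v_kF_k$ and $m=\lceil\theta N\rceil$, with $0<\theta<1$. By Lemma A.6(i), $\mathbb E|\xi_k'|\le CQ_k$ and $|\mathbb E(\xi'_{k+n}\mid\mathcal F_k)|\le CQ_n$ for $n\le m$. Hence (A.2) gives
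$$\mathbb E\Big(\sum_k\xi_k'\Big)^2\le C\nu(1+\nu\sqrt\theta).$$
The same calculation without centering gives
$$\sup_x\mathbb EL_N(x)^2\le C.\tag{A.7}$$

Next, $\sum_jr_j^2=O(\lambda^{-2d-1})=o(d_N^2)$. Thus $x^*_{k,m}/d_N-S_{k-m}/\sqrt N\to0$ in $L^2$, uniformly in $k$. Lemma A.6(iv) and Donsker's theorem now give, jointly with $B_N$,
$$\frac1\nu\sum_k\bar\xi_k\to_D\mathbb Ev_0\int F\cdot\int_0^{1-\theta}\theta^{-1/2}\mathfrak n(B(s)/\sqrt\theta)\,ds.$$
As $\theta\to0$, the last integral tends to $L$ almost surely, by the occupation formula and the continuity of local time. This proves (A.6). ∎

**Proof of Theorem 4.1.** (i) Let $\tilde\eta_k$ be $\eta_k1\{\|\eta_k\|\le q\}$ minus its mean, and put $v_k=\sum_{j<q}\psi_j\tilde\eta_{k-j}$. There are centered functions $\Lambda_j$ with
$$u_k-v_k=\sum_{j\ge0}\Lambda_j(\eta_{k-j}),\qquad\sum_j(1+j)^{1/4}\|\Lambda_j(\eta_0)\|_2\to0\quad(q\to\infty).\tag{A.8}$$
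Minkowski's inequality and Lemma A.6(i), applied with one conditioning variable, give
$$\frac1\nu\mathbb E\sum_k(u_k-v_k)^2K_k(x)\le C\Big(\sum_j\|\Lambda_j(\eta_0)\|_2\Big)^2.$$
Therefore (A.6), with $F=K$, extends to $u_k$ and $u_k^2$ in place of $v_k$. Both claims follow because $L>0$ almost surely and $f$ is continuous at $x$.

(ii) Along a subsequence, for some $c_*>0$,
$$\log\log N\ge c_*\lambda^{-1}\log(1/\lambda).\tag{A.9}$$
Let $\mathcal B$ be the set of positive sequences with $b(j)\sim j^{d-1}/\Gamma(d)$. It is complete under the metric $\sup_j|\log b(j)-\log b'(j)|$. Take the three-point law of Proposition A.3. Let $O_m$ consist of those $b\in\mathcal B$ for which some $N\ge m$ satisfies
$$\mathbb P\Big(L_N(0)>m,\ \Big|\sum_k(\zeta_k-\zeta_0)K_k(0)\Big|<\frac1m\sum_kK_k(0)\Big)>1-\frac1m.$$
For fixed $N$ and fixed bounded shocks, $(x_1,\dots,x_N)$ is continuous in $b$. So $O_m$ is open by Fatou's lemma. It is dense by Proposition A.3. By Baire's theorem, $\bigcap_mO_m$ is dense, and every element of it has the stated property. ∎

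**Proof of Theorem 4.2(i).** Put $Z_N(x)=\nu^{-1/2}\sum_ku_kK_k(x)$. We prove that, for $x\ne x'$,
$$(B_N,Z_N(x),Z_N(x'))\to_D(B,\sigma_0\sqrt L\,\mathcal N,\sigma_0\sqrt L\,\mathcal N'),\tag{A.10}$$
where $\mathcal N,\mathcal N'$ are independent standard normals, independent of $B$. We also prove
$$\sup_x\mathbb EZ_N(x)^2\le C,\qquad\mathbb EZ_N(x)^2\to\sigma_0^2\mathbb EL.\tag{A.11}$$
The theorem follows from (A.6) and (A.10), since the smoothing bias is $O(h^\gamma)$.

By (I), we can choose $\kappa'<\kappa$ so that $\chi\sqrt\nu\to0$. Put $m_0=\lceil\max(N/\nu,1/\lambda)\rceil=o(N)$. Then
$$\sqrt{Nm_0}\,\beta_{m_0}=\nu(m_0^{-1/2}+\chi)+\sqrt Nm_0^{-3/4}=o(\sqrt\nu).\tag{A.12}$$
By (A.2) and $d_n\ge\sqrt n$, for each fixed $M\geq1$,
$$\sum_{M\le n\le m_0}\beta_n\le C\{h\log N+\chi(\sqrt\nu+\lambda^{-1/2})+M^{-1/4}\}=CM^{-1/4}+o(1).\tag{A.13}$$

*Step 1: a variance bound.* Let $\xi_k$ be as in Lemma A.6(ii), with $F=K$. We claim that, uniformly in $j$ and $x$,
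$$\Big\|\sum_k\xi_k\Big\|_2\le C(1+j)^{1/4}\sqrt\nu.\tag{A.14}$$
Take $m=\max(m_0,j+1)$. Lemma A.6(iii) and (A.12) give $\|\sum_k\bar\xi_k\|_2=o(\sqrt\nu)$. Also $|\bar\xi_k|\le C\beta_m$ and $\mathbb E|\xi_k'|\le CQ_k$. Consider $\mathbb E\xi'_k\xi'_{k+n}$ in three ranges.

- For $n>m$, it is zero.
- For $j<n\le m$, its modulus is at most $CQ_k\beta_n$.
- For $0\le n\le j$, two applications of Lemma A.6(i) give $\mathbb E|\xi_k\xi_{k+n}|\le CQ_kQ_n$. The same bound holds with primes, because $\beta_m\le CQ_n$.

Now (A.14) follows from (A.2), (A.13) and $\sum_{n\le j}Q_n\le C(1+\sqrt j)$. This proves the first part of (A.11). By (A.8), it suffices to prove the remaining claims with the bounded $v_k$ in place of $u_k$.

*Step 2: a martingale and its quadratic variation.* Let
$$\xi_k=v_k\{c_1K_k(x)+c_2K_k(x')\},\qquad m=m_0.$$
Again $\|\sum_k\bar\xi_k\|_2=o(\sqrt\nu)$. Put $\gamma_n=\sup_{k\ge0}\|\mathbb E(\xi'_{k+n}\mid\mathcal F_k)\|_\infty$. Lemma A.6(ii) and (A.13) give
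$$\sum_n\gamma_n\le C,\qquad\sum_{n\ge M}\gamma_n\le CM^{-1/4}+o(1)\quad(M\ge q).$$
Define
$$R_k=\sum_{k<l\le N}\mathbb E(\xi_l'\mid\mathcal F_k),\qquad D_k=\xi_k'+R_k-R_{k-1}.$$
Both are uniformly bounded, and the $D_k$ are martingale differences. Since $\sum_kD_k=\sum_k\xi_k'-R_0$, we have $\sum_k\mathbb ED_k^2\le C\nu$. Squaring $D_k+R_{k-1}=\xi_k'+R_k$ and summing gives
$$\sum_kD_k^2=\sum_k\xi_k'^2+2\sum_k\xi_k'R_k-2\sum_kD_kR_{k-1}-R_0^2.$$
The last two terms are $O(\sqrt\nu)$ in $L^2$. Furthermore,
$$\sum_k\mathbb E|\xi_k'R_k|\le\sum_{1\le n<M}\sum_k\mathbb E|\xi_k'\xi'_{k+n}|+C\nu\sum_{n\ge M}\gamma_n.$$
For fixed $n\ge0$, removing the primes changes the sum over $k$ by $O(\beta_m\nu)=o(\nu)$. Proposition A.1, followed by $M\to\infty$, therefore gives
$$\mathbb E\Big|\sum_kD_k^2-\sum_k\xi_k^2\Big|=o(\nu).$$
By (A.6), jointly with $B_N$,
$$\frac1\nu\sum_kD_k^2\to_D\mathcal V:=(c_1^2+c_2^2)L\,\mathbb Ev_0^2\int K^2.$$
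By (A.7), the means converge too. Taking $c_2=0$ proves the second part of (A.11).

*Step 3: asymptotic orthogonality.* We claim that
$$\mathbb E\sum_k|D_k\zeta_k|=o(\sqrt{N\nu}).\tag{A.15}$$
Write $D_k=\sum_{l\ge k}\{\mathbb E(\xi_l'\mid\mathcal F_k)-\mathbb E(\xi_l'\mid\mathcal F_{k-1})\}$. Let $D_k^{(1)}$ contain the terms with $l<k+M$, and $D_k^{(2)}$ the others.

We have $|D_k^{(1)}|\le CM$ and $\sum_k\mathbb E|D_k^{(1)}|\le CM\nu$. Hence, for any $A$,
$$\mathbb E\sum_k|D_k^{(1)}\zeta_k|\le CMA\nu+CM\sqrt{N\nu}\,\|\zeta_01\{|\zeta_0|>A\}\|_2.$$
Next, $\sum_kD_k^{(2)}$ equals $\sum_{l>M}\mathbb E(\xi'_l\mid\mathcal F_{l-M})$ minus its conditional mean given $\mathcal F_0$. So
$$\sum_k\mathbb E(D_k^{(2)})^2\le2\sum_l\mathbb E|\xi_l'|\sum_{n\ge M}\gamma_n\le C\nu\{M^{-1/4}+o(1)\}.$$
Apply Cauchy–Schwarz to this part. Letting $N$, $A$ and $M$ tend to infinity, in that order, proves (A.15).

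*Step 4: the limit.* Fix $A>0$, a real $s$, and a step function $w$ on $[0,1]$. Put
$$\tilde D_k=\nu^{-1/2}D_k1\Big\{\sum_{l<k}D_l^2\le A\nu\Big\},\qquad X_k=N^{-1/2}w(k/N)\zeta_k+s\tilde D_k.$$
The product $\prod_k(1+\mathrm iX_k)$ has mean one. Its squared modulus is at most $C\prod_k(1+C\zeta_k^2/N)$, so it is bounded in $L^2$. Since $\max_k|X_k|\to_P0$, the product equals
$$\exp\Big\{\mathrm i\sum_kX_k+\frac12\sum_kX_k^2+o_P(1)\Big\}.$$
Let $(B,Z^A)$ be a subsequential limit of $(B_N,\sum_k\tilde D_k)$. Steps 2 and 3 give
$$\mathbb E\exp\Big\{\mathrm i\int w\,dB+\mathrm isZ^A+\frac{s^2}2(\mathcal V\wedge A)\Big\}=e^{-\frac12\int w^2}=\mathbb Ee^{\mathrm i\int w\,dB}.$$
The variables $e^{\mathrm i\int w\,dB}$ span a dense subspace of $L^2(\sigma(B))$, and $\mathcal V$ is a function of $B$. Hence $\mathbb E(e^{\mathrm isZ^A}\mid B)=e^{-s^2(\mathcal V\wedge A)/2}$.

The stopping changes the sum with probability at most $C/A$. Letting $A\to\infty$ and using the Cramér–Wold device proves (A.10). ∎

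**Proof of Theorem 4.2(ii).** Here $1/\lambda\le C\log N$, so Proposition A.2 applies, and we use its notation. Let $\Lambda(\eta_0)$ be $1$ or $\epsilon_0$. Put $\alpha_j=\lambda^da_j$ and $t_p=2\pi p/(\lambda^da)$. Poisson summation gives
$$M_\Lambda(y)=\sum_{p\in\mathbb Z}\hat K(2\pi p\tau)\,e_p\,e^{2\pi\mathrm ipy}.$$
Because the $z_k$ are integers, the coefficients are
$$e_p=\mathbb E[\Lambda(\eta_0)e^{-2\pi\mathrm ipU_0}]=\mathbb E[\Lambda(\eta_0)e^{\mathrm it_p\alpha_0\zeta_0}]\prod_{j\ge1}\varphi(t_p\alpha_j).$$
In particular, $|e_p|\le Ce^{-\Omega_N(t_p)/2}$.

*High frequencies.* On the disjoint intervals $|t-t_p|\le N^{-1/2}$, we have
$$\Omega_N(t)\le2\Omega_N(t_p)+C,\qquad|\hat K(2\pi p\tau)|\le C\mathsf k_N(t)/\tau_N.$$
Lemma A.4 therefore gives
$$\sum_p|\hat K(2\pi p\tau)|e^{-\Omega_N(t_p)/4}\le\frac{C\sqrt N}{\tau_N}\int\mathsf k_Ne^{-\Omega_N/8}\le C.$$
Thus $M_1\le C$. By (A.3), the terms with $|t_p|>N^{3/4}$ contribute $O(1/\nu)$. By Lemma A.3(iii), we can fix $p_1$ so that $e^{-\Omega_N(t_p)/4}\le e^{-2\kappa/\lambda}$ for all the other $p$ with $|p|>p_1$. Hence the whole range $|p|>p_1$ contributes $O(e^{-2\kappa/\lambda})$ to $M_\Lambda$.

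*Low frequencies.* Take $\Lambda(\eta_0)=\epsilon_0$, so that $e_0=0$. For fixed $p\ne0$, the first factor of $e_p$ has modulus of order $\lambda^d$, by Assumption 4.1(b). Also $|\varphi(t_p\alpha_j)|=|\varphi(t_p\rho_j)|$ and $-\log|\varphi(t)|\le Ct^2$. Dominated convergence gives
$$\lambda\log|e_p|\to-\kappa(2\pi p/\mathfrak s).$$
Only the points $2\pi p/\mathfrak s$ contribute to the infimum in (3). The preceding paragraph shows that $\kappa(2\pi p/\mathfrak s)\ge2\kappa$ for $|p|>p_1$. Consequently
$$\lambda\log\max_{|p|\le p_1}|e_p|\to-\kappa.$$

For fixed $p\ne0$, $|\mathbb Ee^{2\pi\mathrm ipY}|\le e^{-\Omega_N(t_p)/2}\to0$. So $Y$ is asymptotically uniform modulo one. Divide the low frequency part of $M_\Lambda(Y)$ by $\max_{|p|\le p_1}|e_p|$. Every subsequential limit in distribution is a nonzero trigonometric polynomial evaluated at a uniform point, and is thus nonzero almost surely. This proves $\lambda\log|M_\Lambda(Y)|\to_P-\kappa$.

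Finally, $(\log N)^3=\nu^{o(1)}$. So the remainder in Proposition A.2 is $O_P(e^{-\kappa''/\lambda})$ for some $\kappa''>\kappa$. Therefore
$$\lambda\log|\nu^{-1/2}Z_N(x)|\to_P-\kappa,\qquad|Z_N(x)|\to_P\infty.\tag{A.16}$$
Theorem 3.1 and $h^\gamma=o(\nu^{-1/2})$ complete the proof. ∎

**Proof of Theorem 5.1.** By the triangle inequality and (A.7),
$$\Big|(T_N/\nu)^{1/2}-\Big(\int Z_N^2\pi\Big)^{1/2}\Big|\le C\sqrt\nu\,\|\hat\theta_N-\theta_0\|\Big(\int L_N^2\pi\Big)^{1/2}=o_P(1).$$

(i) Let $\Phi_A(l)=\mathbb E(\sigma_0^2l\mathcal N^2\wedge A)$ and $J_N(x)=(Z_N(x)^2\wedge A)-\Phi_A(L_N(0))$. By (A.6) and (A.10), $\mathbb EJ_N(x)J_N(x')\to0$ for $x\ne x'$. Bounded convergence gives $\int J_N\pi\to0$ in $L^2$. Thus
$$\int(Z_N^2\wedge A)\pi\to_D\Phi_A(L)\int\pi.$$
By (A.10), (A.11) and dominated convergence,
$$\mathbb E\int(Z_N^2-A)_+\pi\to\mathbb E(\sigma_0^2L\mathcal N^2-A)_+\int\pi.$$
Now let $A\to\infty$.

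(ii) By (A.16), $\int(Z_N^2\wedge A)\pi\to A\int\pi$ in $L^1$ for every $A$. ∎

### A.3 Propositions and Their Proofs

**Proposition A.1.** Under (C), for fixed $n\ge1$ and any $x,x'$,
$$\sum_{k\le N}\mathbb P(|x_k-x|\le h,\ |x_{k+n}-x'|\le h)=o(\nu).$$

*Proof.* Apply Lemma A.6(i) with $F(y)=(2-|y|)_+$. By (A.2), the terms with $k\le\theta N$ contribute at most $C(1+\nu\sqrt\theta)$. So it suffices to show that the probability is $o(\tau_Nk^{-1/2})$, uniformly in $\theta N<k\le N$.

The coefficient of $\zeta_{k-j}$ in $x_{k+n}-x_k$ is $w_j=a_{j+n}-a_j$. For all $j$ beyond a fixed index, $w_j\asymp j^{d-1}e^{-\lambda j}$. Put $\sigma^2=\sum_{j\ge0}w_j^2$. This has order $1$, $\log(1/\lambda)$ or $\lambda^{1-2d}$, according as $d<1/2$, $d=1/2$ or $d>1/2$. Since $k\lambda\to\infty$, $\sum_{j\ge k/2}w_j^2=o(\sigma^2)$.

Fix $A$. For large $N$, the event confines $\lambda^dx_k$ to an interval of radius $\tau_N$, and $x_{k+n}-x_k$ to one of radius $\sigma/A$. Majorize the two indicators by Fejér kernels, and integrate out $\zeta_1,\dots,\zeta_k$. The probability is at most
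$$C\tau_N\frac\sigma A\int_{|s|\le A/\sigma}\int_{|t|\le1/\tau_N}\exp\Big\{-\frac12\sum_{j<k}\omega(\alpha_jt+w_js)\Big\}dt\,ds.$$
Here $1/\tau_N=\sqrt N/\nu\le k^{3/4}$.

We use the inequality $\omega(y+y')\ge\omega(y)/2-y'^2$. On $|t|>\delta_1$, it bounds the integrand by $e^{A^2/2}e^{-\Omega_k(t)/4}$. By Lemmas A.3(iv) and A.4, that range contributes $o(\tau_Nk^{-1/2})$.

On $|t|\le\delta_1$, the same inequality bounds the factors with $j\ge k/2$ by $2e^{-ckt^2}$. For the other factors, apply Lemma A.1 in the variable $s$. This range then contributes at most $C\tau_Nk^{-1/2}\Delta$, where
$$\Delta=\frac\sigma A\int_{|s|\le A/\sigma}\exp\Big\{-\frac12\sum_{j<k/2}\omega(w_js)\Big\}ds.$$

If $d\ge1/2$, then $\max_j|w_j|=o(\sigma)$. The integrand is eventually at most $e^{-\sigma^2s^2/8}$, so $\Delta\le C/A$.

If $d<1/2$, keep only the indices $J\le j<2J$, for a large fixed $J$. The resulting integrand has average at most $CJ^{-1/2}$ over $|s|\le cJ^{1-d}$. By Lemma A.1, $\Delta\le CJ^{-1/2}$ for all sufficiently large $A$.

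In both cases, $\lim_{A\to\infty}\limsup_N\Delta=0$. ∎

For the last two propositions, let Assumption 4.1(a) hold and put
$$a=\mathfrak sa_\infty,\qquad\tau=h/a,\qquad\varrho_j=r_j/a_\infty,\qquad U_k=\sum_{j\ge0}\varrho_jz_{k-j},\qquad W_k=\sum_{i=1}^kz_i.$$
With $Y=U_0-x/a$, equation (2) becomes $(x_k-x)/a=Y+W_k-U_k$. For deterministic $y$ and square integrable $\Lambda(\eta_0)$, define the periodic function
$$M_\Lambda(y)=\frac1\tau\sum_{i\in\mathbb Z}\mathbb E\Big[\Lambda(\eta_0)K\Big(\frac{y+i-U_0}\tau\Big)\Big].$$
We write $M_1$ and $M_\zeta$ for the choices $\Lambda(\eta_0)=1$ and $\Lambda(\eta_0)=\zeta_0$.

**Proposition A.2.** Suppose that $1/\lambda\le C\log N$. There are variables $\ell_N\to_D|\mathcal N|$, not depending on $\Lambda$, such that
$$\frac1\nu\sum_k\Lambda(\eta_k)K_k(x)=\ell_NM_\Lambda(Y)+O_P\big((\log N)^3\nu^{-1/2}\{1+M_1(Y)\}^{1/2}\big).$$
Condition (C) is not required. The coefficients $b$ may depend on $N$, provided that $\lambda^da_\infty\to1$ and $|\varrho_j|\le Ce^{-\lambda j/2}$.

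*Proof.* Let $m=\lceil(\log N)^3\rceil$ and $\ell(i)=\#\{1\le k\le N-m:W_k=i\}$. On $[-\pi,\pi]$ we have $|\mathbb Ee^{\mathrm itz_0}|\le e^{-ct^2}$. Fourier inversion gives
$$\mathbb P(W_n=i')\le Cn^{-1/2},\qquad|\mathbb P(W_n=i'+i)-\mathbb P(W_n=i')|\le C|i|/n.$$
Expanding the square and using the Markov property,
$$\mathbb E\{\ell(i)-\ell(0)\}^2\le C|i|\sqrt N\log N.\tag{A.17}$$
For a centered aperiodic integer walk with variance $\mathfrak s^{-2}$, the number of zeros up to time $N$, divided by $\sqrt N$, converges in law to $\mathfrak s|\mathcal N|$ (Darling and Kac, 1957). Since $\tau\sqrt N/\nu\to1/\mathfrak s$, we may take $\ell_N=\tau\ell(0)/\nu$.

Condition on $\mathcal F_0$. This fixes $Y$, and $|Y|\le C/\lambda$. The first $m$ terms of the sum contribute $O_P(m)$. For $k>m$, replace $U_k$ by $\sum_{j<m}\varrho_jz_{k-j}$. This changes $K_k(x)$ by $O(N^{-9})$. Call the resulting summand $\xi_k$.

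Then $\bar\xi_k=H(W_{k-m})$, where $H(i)=0$ for $|i|>Cm$. Moreover,
$$\sum_iH(i)=\tau M_\Lambda(Y)+O(N^{-9}),\qquad\sum_i|H(i)|\le C\{\tau M_1(Y)+N^{-9}\}\le C.$$
Here we used that $\mathbb E(\Lambda(\eta_0)^2\mid z_0)$ is bounded, since $z_0$ takes finitely many values. For the same reason,
$$\mathbb E(\xi_k^2\mid\mathcal F_0)\le C(k-m)^{-1/2}\{\tau M_1(Y)+N^{-9}\}.$$
The $\xi_k'$ are conditionally uncorrelated at lags exceeding $m$. So their sum has conditional second moment at most $Cm\nu\{1+M_1(Y)\}$.

Finally, $\sum_k\bar\xi_k=\sum_iH(i)\ell(i)$. By (A.17) and Minkowski's inequality, replacing each $\ell(i)$ by $\ell(0)$ costs, in conditional $L^2$ norm, at most
$$C(m\log N)^{1/2}N^{1/4}\sum_i|H(i)|\le C(\log N)^2\nu^{1/2}\{1+M_1(Y)\}^{1/2}.$$
Dividing by $\nu$ proves the proposition. ∎

**Proposition A.3.** Let $N\to\infty$ along a sequence satisfying (A.9). There is $p_0$, depending only on $d$ and $c_*$, such that the following holds under the three-point law. For each $b\in\mathcal B$, there are $b_N\to b$ in $\mathcal B$ such that, with coefficients $b_N$ at sample size $N$,
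$$L_N(0)\to_P\infty,\qquad\frac{\sum_k\zeta_kK_k(0)}{\sum_kK_k(0)}-\zeta_0\to_P0.$$

*Proof.* We round the coefficients so that $z_0$ can be read off from $U_0$ modulo one, even when $U_0$ is known only to within $\tau$.

*Step 1: rounding.* Let $\varepsilon_j$ be the integer power of four with
$$\varepsilon_j\le\lambda^{d+1}(j+1)^{d-1}e^{-\lambda j}<4\varepsilon_j.$$
Move $\varrho_0$ to a nearest point of $\varepsilon_0(\mathbb Z+1/3)$. For $1\le j\le N$, move $\varrho_j$ to a nearest point of $\varepsilon_j\mathbb Z$. Leave the other $\varrho_j$ unchanged, and keep $\varrho_{-1}=1$. From now on $\varrho_j$ denotes the new values. Put
$$b_N(j)=e^{\lambda j}a_\infty(\varrho_{j-1}-\varrho_j).$$
Then $a_\infty$ is unchanged, $b_N\in\mathcal B$, and $\sup_j|b_N(j)/b(j)-1|=O(\lambda)$. The conditions of Proposition A.2 hold.

Let $J=\lfloor c_0\log N/10\rfloor$. By (A.9), $1/\lambda\le C\log\log N$. For large $N$, we therefore have the following facts.

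- If $j<1/\lambda$, then $\varepsilon_j\ge c\lambda^{d+2}>4^{-J}$. If $j>N$, then $\varepsilon_j<4^{-2J}$.
- If $j\ge1/\lambda$, then $|\varrho_j|\le\lambda^{-3}\varepsilon_j$.
- Each value is taken by at most $C_d/\lambda$ of the $\varepsilon_j$, where $C_d$ depends only on $d$. This is because $(d-1)\log(j+1)-\lambda j$ has slope at most $-\lambda/2$ for $j\ge2d/\lambda$.

*Step 2: recovering $z_0$.* Every nonnegative power of four equals one modulo three. Hence, for $J<n\le2J$,
$$e^{2\pi\mathrm i4^nU_0}=e^{2\pi\mathrm iz_0/3}X_n,\qquad X_n=\exp\Big(2\pi\mathrm i4^n\sum_{j:\,\varepsilon_j<4^{-n}}\varrho_jz_{-j}\Big).$$
We have $\mathbb Ee^{2\pi\mathrm isz_0}\ge\exp\{-Cp_0(1\wedge|s|)\}$. By Step 1 and (A.9), for $p_0$ small enough,
$$\mathbb EX_n\ge\exp\Big\{-\frac{C_dp_0}\lambda\sum_{i\ge1}(1\wedge\lambda^{-3}4^{-i})\Big\}\ge\exp\Big\{-\frac{C_d'p_0}\lambda\log\frac1\lambda\Big\}\ge(\log N)^{-1/10}.$$
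For $n<n'$, delete from $X_n$ the terms with $\varepsilon_j<4^{-n'}$. This changes it by at most $C\lambda^{-4}4^{n-n'}$ and makes it independent of $X_{n'}$. So
$$|\operatorname{Cov}(X_n,X_{n'})|\le C(1\wedge\lambda^{-4}4^{n-n'}).$$

On the circle $\mathbb R/\mathbb Z$, define
$$\mathcal D(y)=\frac1J\sum_{J<n\le2J}\frac{e^{2\pi\mathrm i4^ny}}{\mathbb EX_n}.$$
The preceding bounds, Parseval's identity and $\tau\le CN^{-c_0}$ give
$$\mathbb E|\mathcal D(U_0)-e^{2\pi\mathrm iz_0/3}|^2\le\frac{C(\log N)^{1/5}\log(1/\lambda)}J\to0,\qquad\int_0^1|\mathcal D|^2\to0,\qquad\tau\|\mathcal D'\|_\infty\to0.$$
For $z\in\{-1,0,1\}$, let $A_z=\{y:|\mathcal D(y)-e^{2\pi\mathrm iz/3}|\le1/4\}$. Then $\mathbb P(U_0\in A_{z_0})\to1$. The three sets are more than $\tau$ apart. The $\tau$-neighborhood of their union lies in $\{|\mathcal D|\ge1/2\}$, so its length is $o(1)$.

*Step 3: the kernel sums.* Divide the circle into equal arcs of length comparable to $\tau$. Take them short enough that $K((y-y')/\tau)\ge K(0)/2$ whenever $y,y'$ share an arc. Let $\mathsf m$ be the law of $U_0$ modulo one, and let $I(y)$ be the arc containing $y$. Then
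$$\tau M_1(y)\ge c\,\mathsf m(I(y)).$$
Only $o(1/\tau)$ arcs meet $\bigcup_zA_z$. Thus, for every $A$,
$$\mathbb P\{M_1(U_0)\le A\}\le o(1)+o(1/\tau)\,CA\tau\to0.$$

Let $(U',z')$ be an independent copy of $(U_0,z_0)$. If $U_0\in A_{z_0}$, $U'\in A_{z'}$, and the two points are within $\tau$ on the circle, then $z'=z_0$. By Fubini's theorem,
$$\mathbb E\Big[1\{U_0\in A_{z_0}\}\Big|\frac{M_\zeta(U_0)}{M_1(U_0)}-\zeta_0\Big|\Big]\le C\,\mathbb E\Big[1\{U'\notin A_{z'}\}\int_{\operatorname{dist}(y,U')\le\tau}\frac{\mathsf m(dy)}{\mathsf m(I(y))}\Big].$$
The integral is at most the number of arcs within $\tau$ of $U'$, which is bounded. So the right side tends to zero.

We have shown that $M_1(U_0)\to_P\infty$ and $M_\zeta(U_0)/M_1(U_0)-\zeta_0\to_P0$. At $x=0$ we have $Y=U_0$, and Proposition A.2 gives both conclusions. ∎
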